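# The critical spike rate for tracking linear Gauss–Markov motion from spontaneously active place cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a controllable and observable linear Gauss–Markov process with known initial state. The observations come from a dense array of Gaussian place cells that covers the whole measurement space and also fires spontaneously, at a fixed positive ratio to its evoked activity. We prove that there is a critical spike rate. Above it, the error can be kept bounded in probability for all time. At or below it, the error of every decoder tends to infinity in probability. The critical rate is zero exactly when the noise-free motions are bounded and the neutral modes either span at most two dimensions or project onto at most one measurement dimension. It is also the threshold for detecting the animal's presence, except in one explicit class of models, where detection is possible at every rate but tracking is not. For bounded noise-free dynamics whose neutral subspace maps bijectively onto a planar measurement space, we find the exact exponential order of the mean square error at low rates.

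*Keywords:* Place cells; Poisson processes; Nonlinear filtering; Tracking in clutter; Directed polymers

## 1. Introduction

This paper asks when the spikes of a place cell population are adequate for following a moving animal indefinitely. Twum-Danso and Brockett (2001) sought the limits of such decoding for a general linear Gauss–Markov motion, with cells tuned to a linear function of the state. For a dense array of Gaussian tuning curves they obtained a Gaussian conditional density whose variance obeys a Riccati recursion. Related results are due to Rhodes and Snyder (1977) and Susemihl, Meir and Opper (2013).

In that theory every spike is a measurement of the animal. Real cells also fire outside their fields. Once this is allowed, a spike may be unrelated to the motion, the conditional density is no longer Gaussian, and chance alignments of spikes compete with the true trajectory. Engineers know this problem as tracking in clutter, and commonly assess it through approximate Riccati equations (Fortmann, Bar-Shalom, Scheffe & Gelfand, 1985).

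Thresholds for finding a path in noise were studied by Yuille and Coughlan (2000) and by Arias-Castro, Candès, Helgason and Zeitouni (2008). The closest work concerns a random walk seen in noisy images (Kim & Lamacraft, 2024; Gerbino, Giachetti, Le Doussal & De Luca, 2026). Using renormalization arguments and simulation, McCulloch and Nahum (2026) conclude that optimal tracking always succeeds in two dimensions and has a threshold in three.

In these problems the likelihood is the partition function of a directed polymer; Comets and Yoshida (2005) treat the Poisson case. For random walk polymers, the normalized partition function decays exponentially at every disorder strength in dimensions one and two (Comets & Vargas, 2006; Lacoin, 2010). The planar rate is known sharply (Berger & Lacoin, 2017; Berger & Nakajima, 2026), and the thresholds for decay and for exponential decay coincide (Junk & Lacoin, 2024, 2025). We borrow several ideas from this literature and identify them where they are used.

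Our analysis goes beyond this work in three ways. Throughout, the array is dense and unbounded and the initial state is known.

1. We prove a sharp alternative for the estimation error itself, for every controllable and observable linear model. Hidden velocities, oscillations and unstable modes are allowed (Theorem 1).
2. We determine exactly which of these models can be tracked at every positive spike rate (Theorem 2). For planar diffusive motion, including motion with a hidden damped velocity, we obtain the exponent of the error at low rates (Theorem 3).
3. We determine exactly when the thresholds for tracking and detection coincide (Theorem 4). They differ for one class, which contains the randomly forced, undamped planar oscillator.

Sections 2 and 3 describe the models, and Section 4 collects properties of the conditional distribution. Section 5 establishes the critical rate, Section 6 treats low rates, and Section 7 makes the comparison with detection. Two constructions are carried out in the appendices.

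## 2. Linear models for movement

The state $x(t)\in\mathbb R^n$ and the measured variable $y(t)\in\mathbb R^m$ satisfy

$$dx=Ax\,dt+B\,dw,\qquad y=Cx,\qquad x(0)=0,$$

where $w$ is a standard Wiener process. We assume throughout that $(A,B)$ is controllable and $(C,A)$ is observable. The covariance of $x(t)$ is

$$W_t=\int_0^te^{Au}BB^Te^{A^Tu}\,du>0 .$$

An eigenvalue is *unstable* if its real part is positive. The *neutral subspace* $X_0$ is the real generalized eigenspace of $A$ for the eigenvalues with zero real part. Put $n_0=\dim X_0$ and $m_0=\dim CX_0$. The letters $c,c'$ denote positive constants that may change from line to line.

**Definition.** The model is of

- *type I* if $e^{At}$ is bounded for $t\ge0$, and either $m_0\le1$ or $n_0\le2$;
- *type II* if $e^{At}$ is bounded for $t\ge0$, $m_0=2$ and $n_0\ge3$;
- *type III* otherwise, that is, if $e^{At}$ is unbounded or $m_0\ge3$.

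**Examples.** Let the cells respond to position. Brownian motion, and motion with a damped and randomly forced velocity, are of type I in one or two dimensions and of type III in three. Without damping, the second model is of type III even on a line. A scalar sum of any number of randomly forced undamped oscillators with distinct frequencies is of type I. Two independent oscillators, one for each coordinate of the plane, give type II.

When $e^{At}$ is bounded, we use coordinates in which $X_0$ is orthogonal to the stable subspace and $A$ is skew-symmetric on $X_0$. Let $\Pi_0$ be the projection onto $X_0$. Since $W_t\ge\sum_{0\le j<\lfloor t\rfloor}e^{Aj}W_1e^{A^Tj}$, we then have

$$W_t\ge c\lfloor t\rfloor\,\Pi_0. \tag{1}$$

**Lemma 1.** (i) *For $z\ne0$ and $r>0$, the set of $u\in[0,1]$ with $|Ce^{Au}z|\le r$ has measure at most $c(r/|z|)^{1/n}$.*

(ii) *For type III, the function $d(t)=\det(I+CW_tC^T)^{-1/2}$ is integrable on $[0,\infty)$.*

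**Proof.** (i) We may take $|z|=1$. By observability, at each $(u,z)$ some component of $Ce^{Au}z$ has a nonzero derivative of some order $j$ with $0\le j<n$. By compactness, finitely many product neighborhoods cover all $(u,z)$, and on each of them one such derivative is bounded away from zero. If $j=0$, the sublevel set is empty there for small $r$. If $j\ge1$, use the elementary fact that $|F^{(j)}|\ge a$ on an interval implies that $\{|F|\le r\}$ has measure at most $c_j(r/a)^{1/j}$ in that interval.

(ii) If $e^{At}$ is bounded, (1) gives $d(t)\le c(1+t)^{-m_0/2}$ with $m_0\ge3$. Otherwise $\|e^{Aj}\|\ge cj$. In the Frobenius norm, controllability and observability give

$$\int_j^{j+2}\|Ce^{Au}B\|^2du\ \ge\int_0^1\!\!\int_0^1\|Ce^{Au}e^{Aj}e^{Av}B\|^2du\,dv\ \ge\ c\|e^{Aj}\|^2 .$$

Hence $\operatorname{tr}CW_tC^T\ge ct^3$ for large $t$, and $d(t)\le c't^{-3/2}$. ∎

## 3. Place cell models with spontaneous activity

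Let $g$ be the standard Gaussian density on $\mathbb R^m$ and fix $b>0$. Place a cell at each $s\in\alpha\mathbb Z^m$, with tuning curve $\lambda\alpha^m(b+g(s-Cx))$. Like Twum-Danso and Brockett, we work in the dense limit $\alpha\to0$.

**Definition.** Given the trajectory, the spikes $(t_i,s_i)$ form a Poisson process $N$ on $(0,\infty)\times\mathbb R^m$ with intensity

$$\lambda\,\big(b+g(s-Cx(t))\big).$$

We call $\lambda>0$ the *spike rate*.

Thus *evoked* spikes occur at rate $\lambda$, each located at $Cx(t)$ plus a standard Gaussian error. They are mixed with independent *spontaneous* spikes of intensity $\lambda b$.

We write $\mathcal F_t$ for the σ-field of the spikes up to time $t$; all σ-fields are completed. The law of the model is $P$, or $P_z$ if the initial state is $z$. The law of the spontaneous spikes alone is $P_{\rm bg}$.

**Remark 1.** Adding $z$ to the initial state is equivalent to shifting each spike by $Ce^{At_i}z$, and this shift preserves $P_{\rm bg}$. A decoder that is told $x(r)$ therefore faces the original problem afresh from time $r$. It follows that

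$$\alpha_R(t)=\sup_{\hat x}P\big(|x(t)-\hat x|\le R\big),$$

with $\hat x$ ranging over $\mathcal F_t$-measurable estimates, is nonincreasing in $t$. Likewise

$$\mathcal E(t)=E\big|x(t)-E[x(t)\mid\mathcal F_t]\big|^2$$

is nondecreasing. Randomized estimates do no better.

**Definition.** The motion is *trackable* if there is a causal estimate for which the errors $x(t)-\hat x(t)$, $t\ge0$, form a tight family. It is *lost* if $\alpha_R(t)\to0$ for every $R$.

## 4. Reconstruction I: the conditional distribution

We use the standard filtering formulas for point processes (Brémaud, 1981). The likelihood of a trajectory $x'$, relative to $P_{\rm bg}$, is

$$L_{r,t}(x')=e^{-\lambda(t-r)}\prod_{r<t_i\le t}\Big(1+\frac{g(s_i-Cx'(t_i))}{b}\Big).$$

Let $E'$ average over an independent trajectory $x'$. The unnormalized conditional law is $\rho_t(\phi)=E'[L_{0,t}(x')\phi(x'(t))]$. Its mass $Z_t$ equals $dP/dP_{\rm bg}$ on $\mathcal F_t$, and the conditional law is $\pi_t=\rho_t/Z_t$. A superscript $z$ means that $x'$ starts at $z$.

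Put $f_t(s)=\int g(s-Cz)\,\pi_t(dz)\le1$. The $\mathcal F_t$-intensity of the spikes is $\lambda(b+f_{t-})$. Since $\int g(s-Cz)\,ds$ does not depend on $z$, the measure $\pi_t$ follows the Fokker–Planck equation apart from its jumps, which are summable. A spike at $s$ multiplies it by $1+e_s$, where

$$e_s(z)=\frac{g(s-Cz)-f_{t-}(s)}{b+f_{t-}(s)},\qquad \pi_{t-}(|e_s|)\le \frac{2f_{t-}(s)}b. \tag{2}$$

Let $k(z)=(g*g)(Cz)=(4\pi)^{-m/2}e^{-|Cz|^2/4}$. Concentration in measurement space and in state space is described by

$$\nu_t=\int f_t^2\,ds=\iint k(z-z')\,\pi_t(dz)\pi_t(dz'),\qquad O_t=(\pi_t\otimes\pi_t)\{|z-z'|<1\}.$$

Clearly $O_t\le c\nu_t$.

We have $\log Z_t=\sum_{t_i\le t}\log(1+f_{t_i-}(s_i)/b)-\lambda t$. The function $(b+f)\log(1+f/b)-f$ vanishes to first order at $f=0$ and has second derivative $1/(b+f)$. Compensating the sum therefore gives

$$\log Z_t=M_t+\int_0^t\iota_u\,du,\qquad \frac{\lambda\nu_u}{2(b+1)}\le\iota_u\le\frac{\lambda\nu_u}{2b},\qquad \langle M\rangle_t\le c\int_0^t\nu_u\,du, \tag{3}$$

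where $M$ is a martingale.

A locally square integrable martingale converges where $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle_t)$ elsewhere (Liptser & Shiryaev, 1989). Hence, $P$-almost surely,

$$Z_t\to\infty\iff\int_0^\infty\nu_t\,dt=\infty. \tag{4}$$

By the Lebesgue decomposition, the law of the infinite spike record is singular to $P_{\rm bg}$ exactly when this event has probability one. It is absolutely continuous exactly when the event has probability zero.

Finally, the exponential formula for Poisson processes gives

$$E_{\rm bg}\big[Z_t^zZ_t^{z'}\big]=E\exp\Big(\frac\lambda b\int_0^tk(\Delta(u))\,du\Big), \tag{5}$$

where $\Delta$ is the difference of independent trajectories started at $z$ and $z'$.

**Lemma 2.** *If the motion is not lost, then $\inf_tEO_t>0$ and $E\log Z_t\ge ct$. If it is lost, then $E\log Z_t=o(t)$.*

**Proof.** In the first case, Remark 1 gives $R$ and $\delta>0$ with $\alpha_R(t)\ge\delta$ for all $t$. A ball of radius $R$ can be partitioned into finitely many sets of diameter less than one. By the Cauchy–Schwarz inequality,

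$$O_t\ge c_R\Big(\sup_z\pi_t\{z':|z'-z|\le R\}\Big)^2. \tag{6}$$

Thus $EO_t\ge c_R\delta^2$, and (3) applies.

In the second case, draw a trajectory $\tilde x$ from the conditional law given $\mathcal F_t$, conditionally independently of $x$. It has the same law as $x$, and $|x(t)-\tilde x(t)|\to\infty$ in probability. For $u\le t$, Jensen's inequality gives

$$E\nu_u\le E\int E[g(s-Cx(u))\mid\mathcal F_t]^2\,ds=Ek(x(u)-\tilde x(u)).$$

On $[t-1,t]$, the difference $x(u)-\tilde x(u)$ equals $e^{A(u-t)}(x(t)-\tilde x(t))$ plus a term whose supremum is tight uniformly in $t$. Lemma 1(i) now gives $\int_{t-1}^tE\nu_u\,du\to0$, and (3) applies again. ∎

## 5. Reconstruction II: the critical rate

We first reduce tracking for all time to a problem on a single block of time. Fix $T,h>0$, and put $\Phi=e^{AT}$ and $\Gamma=[-h/2,h/2)^n$. Choose $H\ge h$ so that

$$\xi=\frac{|x(T)-\Phi x(0)|+\sqrt n\,h(1+\|\Phi\|)}{H}$$

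satisfies $Ee^\xi\le3/2$. Set

$$\kappa=\sup_v\sum_{z\in h\mathbb Z^n}e^{-|z-v|/H}\le(cH/h)^n.$$

A *list* of radius $K$ is a subset $S$ of $\{z\in h\mathbb Z^n:|z|\le KH\}$, computed from the spikes in $(0,T]$, possibly with independent randomization.

**Lemma 3.** *Suppose that, for some $D\ge1$ and $R>0$, a list satisfies*

$$P_z\big(x(T)\notin S+\Gamma\big)\le\frac{D}{2(D+\log4\kappa)}\quad\text{for } z\in\Gamma, \tag{L1}$$

$$E_z|S|\le2^{-n-2}e^{-D}\quad\text{for } |\Phi z|>RH. \tag{L2}$$

*Then the motion is trackable. If $A$ has no unstable eigenvalue, every moment of the error is bounded in time. If $e^{At}$ is bounded and $h=\sqrt T$, then $\sup_t\mathcal E(t)\le cT$, where $c$ depends only on $A,B,H/h,D,K$ and $R$.*

*For any fixed list, $E_z|S|\to E_{\rm bg}|S|$ as $|z|\to\infty$. In particular, (L2) holds for some $R$ if $E_{\rm bg}|S|<2^{-n-2}e^{-D}$.*

The proof is in Appendix A.

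**Corollary.** *Suppose that $A$ has no unstable eigenvalue, and fix $p\ge1$ with $\|e^{At}\|+\|W_t\|^{1/2}\le c(1+t)^{p-1}$. Suppose that for all large integers $T$ there is an event in $\mathcal F_T$ whose $P_{\rm bg}$-probability is $o(T^{-pn})$ and whose $P_z$-probability is at least $1-1/T$ for all $z\in[-\frac12,\frac12)^n$. Then the motion is trackable.*

**Proof.** Take $h=D=1$ and $H=cT^{p-1}$, so that $\log\kappa=O(\log T)$. Let $S$ contain all lattice points with $|z|\le T^p$ if the event occurs, and be empty otherwise. ∎

Next we measure the likelihood of the trajectories that begin and end near the true one. With $U$ the open unit ball, let

$$Q_{r,t}=\inf_{z\in U}E'\big[L_{r,t}(x');\ x'(t)\in x(t)+U\ \big|\ x'(r)=x(r)+z\big].$$

Then $Q_{r,t}\ge Q_{r,u}Q_{u,t}$ for $r<u<t$, and $Q_{0,t}\le\rho_t(x(t)+U)\le Z_t$.

The variable $Q_{r,t}$ depends only on the increments of $w$ and the recentered spikes $(t_i,s_i-Cx(t_i))$ in $(r,t]$. These spikes form a Poisson process of intensity $\lambda(b+g(s))$, independent of $w$. Consequently the $Q$'s are stationary, they are independent on disjoint intervals, and their law does not depend on $x(0)$. Since $L_{r,t}\ge e^{-\lambda(t-r)}$, we also have

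$$Q_{r,t}\ge c\exp\big(-c'|x(t)-e^{A(t-r)}x(r)|^2\big),\qquad1\le t-r\le2. \tag{7}$$

The negative part of $\log Q_{0,1}$ is therefore integrable. By the subadditive ergodic theorem (Kingman, 1973), $j^{-1}\log Q_{0,j}$ converges almost surely, along the integers, to a constant $\Lambda(\lambda)\in(-\infty,\infty]$.

**Lemma 4.** *For each $\delta>0$ there is $c>0$ with the following property. If $u>0$, and $\tau\ge1$ is an $\mathcal F_t$-stopping time for which $\Omega=\{\tau<\infty,\ O_\tau\ge\delta,\ Z_\tau\ge u\}$ has probability at least $\delta$, then*

$$P\big(\tau<\infty,\ Q_{0,\lceil\tau\rceil+1}\ge cu\big)\ge c .$$

**Proof.** The measure $\rho_1$ has a density $\rho_1(z)$. Let $p_*(z)>0$ be the infimum, over initial states in $U$, of the prior density of $x(1)$ at $z$. Choose $M_0$ so large that the random set $\mathcal G=\{z:\rho_1(z)\le M_0p_*(z)\}$ satisfies $P(x(1)\notin\mathcal G)\le\delta^2/2$.

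Using $L_{0,1}\ge e^{-\lambda}$ and the Markov property at time one, we obtain for $t\ge1$

$$Q_{0,t}\ge e^{-\lambda}M_0^{-1}Z_t\Theta_t,\qquad \Theta_t=Z_t^{-1}E'\big[L_{0,t}(x');\ x'(1)\in\mathcal G,\ x'(t)\in x(t)+U\big]\le1 .$$

Bayes' formula at time $\tau$ gives

$$E[\Theta_\tau;\Omega]\ge E[O_\tau;\Omega]-P(x(1)\notin\mathcal G)\ge\delta^2/2.$$

Hence $\Omega\cap\{\Theta_\tau\ge\delta^2/4\}$ has probability at least $\delta^2/4$. By (7) and the strong Markov property of $w$, the factor $Q_{\tau,\lceil\tau\rceil+1}$ exceeds a fixed positive constant with conditional probability at least $1/2$. ∎

**Theorem 1.** *For every controllable and observable model and every $b>0$, there is $\lambda_c\in[0,\infty)$ such that the motion is trackable for $\lambda>\lambda_c$ and lost for $0<\lambda\le\lambda_c$. If $\lambda>\lambda_c$ and $A$ has no unstable eigenvalue, then every moment of $x(t)-E[x(t)\mid\mathcal F_t]$ is bounded in $t$.*

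**Remark 2.** There is no regime in which the animal can be located with a fixed positive probability, but not with probability close to one at a coarser resolution.

**Proof.** *Step 1. If the motion is not lost, then $\Lambda>0$.* By Lemma 2, $EO_t\ge\delta>0$ for all $t$. With $a_t=\int_0^tO_u\,du$,

$$\int_0^TE[O_t;\ a_t\ge\delta T/2]\,dt=E(a_T-\delta T/2)_+\ge\delta T/2 .$$

So for some $t\in[\delta T/2,T]$, the event $\{O_t\ge\delta/4,\ a_t\ge\delta T/2\}$ has probability at least $\delta/4$. On this event the drift in (3) is at least $2c_1T$ for a constant $c_1>0$. Also $EM_t^2\le cT$. Hence, for large $T$,

$$P\big(O_t\ge\delta/4,\ Z_t\ge e^{c_1T}\big)\ge\delta/8.$$

Lemma 4 gives an integer $j\in[\delta T/2,T+2]$ with $P(Q_{0,j}\ge ce^{c_1T})\ge c$. Letting $T\to\infty$ yields $\Lambda\ge c_1$.

*Step 2. If $\Lambda>0$, then some list satisfies (L1) and (L2) with a uniform margin.* Take $h=1$ and $T$ a large integer. We can choose $H\le e^{cT}$, so that $\log4\kappa\le c_2T$. Fix $\epsilon$ with $0<3\epsilon<\Lambda$ and put $D=\epsilon T$.

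Choose a finite set $F$ with $\Gamma\subset F+U$, and put $\bar\rho=\sum_{v\in F}\rho_T^v$. Define

$$S=\{z\in\mathbb Z^n:\ |z|\le KH,\ \bar\rho(z+\Gamma+U)\ge e^{2\epsilon T}\}.$$

For an initial state in $\Gamma$, we have $\bar\rho(x(T)+U)\ge Q_{0,T}$. The left side of (L1) is thus at most $P(Q_{0,T}<e^{2\epsilon T})+P(\xi>K)$, which is small for large $T$ and $K$. The right side is at least $\epsilon/(2\epsilon+2c_2)$.

Since $E_{\rm bg}Z_T^v=1$, Markov's inequality gives $E_{\rm bg}|S|\le ce^{-2\epsilon T}$. The last part of Lemma 3 then gives (L2).

*Step 3. Dependence on $\lambda$.* By Steps 1 and 2 and Lemma 3, the motion is trackable whenever it is not lost. Random thinning of the spikes lowers $\lambda$, so trackability persists when $\lambda$ increases.

It also persists under a small decrease from $\lambda$ to $\lambda'$. Add artificial spontaneous spikes of intensity $(\lambda-\lambda')b$, and apply the list of Step 2. For every initial state, the joint law of trajectory and spikes on $(0,T]$ changes by at most $(\lambda-\lambda')T$ in total variation. Lists have bounded size, so (L1) and (L2) remain true.

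It remains to find one trackable rate. Take $T=h=D=1$ and $K$ large. Choose a ball $V$ so large that $\int_0^1\int_Vg(s-Cx(t))\,ds\,dt\ge3/4$ with probability close to one, for all initial states in $\Gamma$. Let $S$ be the full list if $(0,1]\times V$ contains more than $\lambda(b|V|+1/2)$ spikes, and the empty list otherwise. By the law of large numbers, Lemma 3 applies for large $\lambda$.

The trackable rates therefore form an interval $(\lambda_c,\infty)$. The moment bound follows from Lemma 3, because in each $L^p$ norm the error of the conditional mean is at most twice that of any other causal estimate. ∎

## 6. Reconstruction III: low spike rates

**Theorem 2.** *For a controllable and observable model and any $b>0$, we have $\lambda_c=0$ if and only if the model is of type I.*

**Remark 3.** A planar motion with a damped, randomly forced velocity can be tracked from position-tuned cells at any rate, however strong the spontaneous activity. Removing the damping, or adding a third spatial dimension, creates a threshold. For type III the proof gives

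$$\lambda_c\ge \frac{b(4\pi)^{m/2}}{\int_0^\infty d(t)\,dt}.$$

**Proof.** If the motion is not lost, Lemma 2 and Jensen's inequality give $\log E_{\rm bg}Z_t^2\ge E\log Z_t\ge ct$. For types II and III it therefore suffices to show that $E_{\rm bg}Z_t^2$ grows subexponentially when $\lambda$ is small.

Put $\theta=\lambda/(b(4\pi)^{m/2})$. Expand the exponential in (5), noting that $\Delta$ has the law of $\sqrt2\,x$, and integrate the Gaussian factors in time order. This gives

$$E_{\rm bg}Z_t^2=\sum_{q\ge0}\theta^q\int_{u_i>0,\ \sum u_i<t}\ \prod_{i=1}^q\det(I+C\Sigma_iC^T)^{-1/2}\,du, \tag{8}$$

where

$$\Sigma_1=W_{u_1},\qquad\Sigma_i=e^{Au_i}(\Sigma_{i-1}^{-1}+C^TC)^{-1}e^{A^Tu_i}+W_{u_i}.$$

This is the variance recursion of Twum-Danso and Brockett, with interspike intervals $u_i$. Since $\Sigma_i\ge W_{u_i}$, every model satisfies

$$E_{\rm bg}Z_t^2\le\sum_{q\ge0}\Big(\theta\int_0^td(u)\,du\Big)^q. \tag{9}$$

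*Type III.* By Lemma 1(ii), the right side of (9) is bounded when $\lambda$ is small.

*Type II.* Here $\int d$ diverges, and we must use the neutral direction that a single spike does not measure. Take a unit vector $v\in X_0\cap\ker C$. For $\Sigma>0$, the inequality $\Sigma\ge\alpha vv^T$ is equivalent to $\alpha v^T\Sigma^{-1}v\le1$. It is therefore preserved by the update $\Sigma\mapsto(\Sigma^{-1}+C^TC)^{-1}$. With $u_0=0$, (1) yields

$$\Sigma_i\ge c\lfloor u_i\rfloor\Pi_0+c\lfloor u_{i-1}\rfloor\,e^{Au_i}vv^Te^{A^Tu_i}.$$

Write $\bar u=1+u$ and $a(u)=|Ce^{Au}v|$. The function $a$ is bounded, and $Ce^{Au}v$ lies in the plane $CX_0$. Hence the $i$-th factor in (8) is at most $c\,\mathcal K(u_{i-1},u_i)$, where

$$\mathcal K(r,u)=\bar u^{-1/2}\big(\bar u+a(u)^2\bar r\big)^{-1/2}.$$

Let $\eta=1/(8n)$. Lemma 1(i), applied to the unit vectors $e^{Aj}v$, shows that $\sup_j\int_j^{j+1}a(u)^{-4\eta}du<\infty$. For $u\ge r$ use $\mathcal K\le1/\bar u$. For $u<r$ use $\mathcal K\le\bar u^{-1+2\eta}a(u)^{-4\eta}\bar r^{-2\eta}$. Together these give

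$$\int_0^\infty\mathcal K(r,u)\,\bar u^{-\eta}\,du\le c\,\bar r^{-\eta}.$$

Insert the factor $(1+t)^\eta\bar u_q^{-\eta}\ge1$ in (8), and integrate over $u_q,\dots,u_1$ in turn. We obtain

$$E_{\rm bg}Z_t^2\le(1+t)^\eta\sum_{q\ge0}(c\theta)^q,$$

which is subexponential for small $\lambda$.

*Type I with $m_0\le1$.* Fix $\lambda>0$ and let

$$V=\{s:\ |s|\le\sqrt T\log T,\ \operatorname{dist}(s,CX_0)\le\log T\}.$$

Its volume is at most $T^{1/2+o(1)}$. For initial states in the unit cube, the expected number of evoked spikes in $(0,T]$ that fall outside $V$ is at most $c'Te^{-c\log^2T}$.

Consider the event that $(0,T]\times V$ contains more than $\lambda T(b|V|+1/2)$ spikes. The spontaneous count has variance at most $T^{3/2+o(1)}$, while the evoked spikes add about $\lambda T$. By Poisson tail bounds, both error probabilities decay faster than any power of $T$. The Corollary applies.

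*Type I with $n_0=m_0=2$.* Lemma 5(i) in Appendix B supplies a list satisfying (L1) and (L2). ∎

In this last case tracking is always possible, but the error at low rates is very large.

**Theorem 3.** *Suppose that the model is controllable and observable, that $e^{At}$ is bounded, and that $m=m_0=n_0=2$. Let $\Sigma_y=\lim_{t\to\infty}t^{-1}CW_tC^T$. Then, for fixed $b>0$,*

$$\lim_{\lambda\to0}\ \lambda\,\log\Big(\lim_{t\to\infty}\mathcal E(t)\Big)=4\pi b\sqrt{\det\Sigma_y}.$$

**Remark 4.** Appendix B shows that $\Sigma_y$ exists and is positive definite. For Brownian motion, the constant agrees, after translation of parameters, with the lattice prediction in Eq. (12) of McCulloch and Nahum (2026).

**Proof.** The upper bound follows from Lemma 5(ii) and Lemma 3.

For the lower bound, fix $\epsilon\in(0,1)$ and put $t=\exp\big((1-\epsilon)4\pi b\sqrt{\det\Sigma_y}/\lambda\big)$. Since $\int_0^td(u)\,du\sim\log t/\sqrt{\det\Sigma_y}$, inequality (9) gives $E_{\rm bg}Z_t^2\le2/\epsilon$ for small $\lambda$. By (3),

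$$\frac{\lambda}{2(b+1)}\int_0^tE\nu_u\,du\le\log(2/\epsilon).$$

Write $\mathcal E_\infty=\lim\mathcal E(t)$. By Chebyshev's inequality, $f_u$ gives expected mass at least $1/2$ to a disc of radius $c\sqrt{1+\mathcal E_\infty}$ about its mean. The Cauchy–Schwarz inequality then gives $E\nu_u\ge c'/(1+\mathcal E_\infty)$. Thus $1+\mathcal E_\infty\ge c_\epsilon\lambda t$, with $c_\epsilon$ independent of $\lambda$. ∎

## 7. Comparison with the detection problem

An apparently easier task is to decide, from the whole spike record, whether there is an animal at all. Call the motion *detectable* if the law of the record is singular to $P_{\rm bg}$, and *undetectable* if it is absolutely continuous with respect to $P_{\rm bg}$.

**Theorem 4.** *Let the model be controllable and observable, and let $b>0$.*

(i) *For $\lambda>\lambda_c$ the motion is detectable.*

(ii) *For type II it is detectable at every $\lambda>0$, although $\lambda_c>0$.*

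(iii) *For type III it is undetectable at every $\lambda<\lambda_c$. If, in addition, $A$ has no unstable eigenvalue, then $\mathcal E(t)/\operatorname{tr}W_t\to1$ at these rates.*

**Remark 5.** The two thresholds therefore differ exactly for type II. For type III without unstable eigenvalues, the transition is all or nothing. Above $\lambda_c$ the mean square error is bounded. Below $\lambda_c$ it is asymptotically the error obtained by ignoring the spikes.

**Remark 6.** We do not decide detectability at $\lambda=\lambda_c$ for type III, or the growth rate of the error below $\lambda_c$ for type II.

**Proof.** (i) Here $\Lambda>0$, so $Z_j\ge Q_{0,j}\to\infty$ almost surely.

(ii) For $t\ge1$ let $V_t=\{s:|s|\le K\sqrt t,\ \operatorname{dist}(s,CX_0)\le K\}$, and put $\omega_t=\int_{V_t}f_t\,ds$. Given $\epsilon>0$, choose $K$ so that $E\omega_t\ge1-\epsilon$ for all $t\ge1$. Since $|V_t|\le c_Kt$, we have $\nu_t\ge\omega_t^2/(c_Kt)$.

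The variable $(\log T)^{-1}\int_1^T\omega_t^2\,dt/t$ lies in $[0,1]$ and has mean at least $1-2\epsilon$. It is therefore at least $1/2$ with probability at least $1-4\epsilon$. Letting $T\to\infty$ and then $\epsilon\to0$ shows that the event (4) has probability one.

(iii) Suppose that absolute continuity fails at a rate $\lambda_0$. We must show that $\lambda_0\ge\lambda_c$. By thinning, it fails at every $\lambda>\lambda_0$, so the event (4) has positive probability at each such rate.

*Step 1. The conditional distribution concentrates repeatedly in state space.* We adapt the martingale argument of Carmona and Hu (2006). The new difficulty is that $k$ does not decay along $\ker C$. We meet it by solving an equation for the test function.

For bounded continuous $\psi$, set

$$(G\psi)(z)=\int_0^\infty E\big[(k\psi)(\Delta(u))\ \big|\ \Delta(0)=z\big]\,du.$$

The integrand is bounded by $c\|\psi\|_\infty d(u)$. By Lemma 1(ii), $G$ is the limit in operator norm of the integrals over $[\epsilon,1/\epsilon]$.

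Each truncated operator maps the unit ball to uniformly Lipschitz functions, because the transition densities are nondegenerate Gaussians. By Lemma 1(i), these functions tend to zero uniformly at infinity. The Arzelà–Ascoli theorem shows that $G$ is compact, with values in the space $C_0$ of continuous functions vanishing at infinity.

A compact operator has at most countably many eigenvalues. Choose $\lambda>\lambda_0$, as close to $\lambda_0$ as desired, such that $b/\lambda$ is not one of them. By the Fredholm alternative there is a unique $\phi\in C_0$ with

$$\phi=G\big((\lambda/b)\phi-1\big).$$

Uniqueness makes $\phi$ even. If $\mathcal L$ is the generator of $\Delta$, in the martingale sense, then

$$\mathcal L\phi+(\lambda/b)\,k\phi=k. \tag{10}$$

Put

$$\Psi_t=\iint\phi(z-z')\,\pi_t(dz)\pi_t(dz'),\qquad \sigma_t=\sup_z\int|\phi(z-z')|\,\pi_t(dz').$$

By (2), a spike at $s$ changes $\Psi$ by $(\pi\otimes\pi)\big[\phi\,(e_s+e_s'+e_se_s')\big]$, where a prime denotes evaluation at $z'$. This jump is $O(f(s))$.

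Integrate the jump against the intensity $\lambda(b+f)\,ds$. The linear terms vanish because $\int(g-f)\,ds=0$. The quadratic term is

$$\lambda\int\frac{(\pi\otimes\pi)\big[\phi\,(g-f)(g'-f)\big]}{b+f}\,ds=\frac\lambda b(\pi\otimes\pi)[k\phi]+O(\sigma_t\nu_t).$$

For the error term we used $(\pi\otimes\pi)[|\phi|gg']\le(\pi\otimes\pi)[|\phi|g]\le\sigma_tf$ and $(\pi\otimes\pi)[|\phi|]\le\sigma_t$. The motion itself contributes $(\pi\otimes\pi)[\mathcal L\phi]$ to the drift. By (10),

$$d\Psi_t=\big(1+O(\sigma_t)\big)\nu_t\,dt+d\tilde M_t,\qquad\langle\tilde M\rangle_t\le c\int_0^t\nu_u\,du .$$

On the event (4), the martingale $\tilde M_t$ is $o(\int_0^t\nu)$, while $\Psi$ is bounded. Hence $\limsup\sigma_t\ge c$ on that event. Since $\phi$ vanishes at infinity, (6) gives $\limsup O_t\ge c'$ there.

For a small fixed $\delta$, apply Lemma 4 to the first time $t\ge1$ at which $O_t\ge\delta$ and $Z_t\ge u$. Both processes are right-continuous. Letting $u\to\infty$ gives

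$$P\Big(\sup_{j\in\mathbb N}Q_{0,j}=\infty\Big)>0. \tag{11}$$

*Step 2. No unstable eigenvalue.* Following an idea of Junk and Lacoin (2024), we chain rare episodes of high likelihood. By (11), there is $\alpha\in(0,1)$ such that for every $u$ some integer $J$ satisfies $P(\max_{j\le J}Q_{0,j}\ge u)\ge\alpha$. Restart at the first successful index and use supermultiplicativity. For every $l$ this gives

$$P\Big(\max_{j\le lJ}Q_{0,j}\ge u^l\Big)\ge\alpha^l .$$

With $p$ as in the Corollary, take $u=\alpha^{-2(2pn+4)}$ and $l=\lfloor\log T/(2\log\alpha^{-1})\rfloor$. For large $T$, we have $\alpha^l\ge T^{-1/2}$ and $u^l\ge T^{2pn+3}$. The interval $[0,T]$ contains $\lfloor T/(lJ)\rfloor$ independent trials. Thus, with probability at least $1-e^{-T^{1/3}}$, some integers $0\le i<j\le T$ satisfy $Q_{i,j}\ge T^{2pn+3}$.

Now consider the observable event that

$$E'[L_{i,j}(x')\mid x'(i)=z]\ge T^{2pn+3}$$

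for some integers $0\le i<j\le T$ and some $z\in n^{-1}\mathbb Z^n$ with $|z|\le T^p$. Under $P_{\rm bg}$ each of these likelihoods has mean one, so the event has probability $O(T^{-pn-1})$.

Suppose instead that the animal starts in the unit cube. Then $\max_{i\le T}|x(i)|\le T^p-1$, except with probability smaller than any power of $1/T$. For the grid point nearest to $x(i)$, the likelihood is at least $Q_{i,j}$. The Corollary therefore applies, and $\lambda>\lambda_c$.

*Step 3. Some unstable eigenvalue.* There are now exponentially many possible locations, so Step 2 is not available. We use an information inequality instead. By (11), $\Lambda(\lambda)\ge0$.

Let $e^{-v_T}$ be the maximum of the prior density of $x(T)$, and let $\chi>0$ be the sum of the real parts of the unstable eigenvalues. For $T\ge2$ we have $W_T\ge c(I+e^{A(T-1)}e^{A^T(T-1)})$. Weyl's inequality between singular values and eigenvalues then gives $v_T\ge\chi T-c'$.

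Let $N_T$ be the record up to the integer time $T$. Let $\mathcal D_T(\lambda)$ be the relative entropy of the law of $(x(T),N_T)$ with respect to the product of the law of $x(T)$ and $P_{\rm bg}$. Put $r_b=\int[(b+g)\log(1+g/b)-g]\,ds$, and write $I(\cdot\,;\cdot)$ for mutual information. The chain rule gives

$$\mathcal D_T(\lambda)=\lambda Tr_b-I\big(x(\cdot);N_T\mid x(T)\big)=E\log Z_T+I\big(x(T);N_T\big). \tag{12}$$

For each $\epsilon>0$, the event $\rho_T(x(T)+U)\ge e^{-\epsilon T}$ has probability tending to one, because $\Lambda\ge0$. Under the product law, Markov's inequality bounds its probability by $|U|e^{\epsilon T-v_T}$. Since $\epsilon$ is arbitrary, the data processing inequality yields

$$\mathcal D_T(\lambda)\ge(1-o(1))\,v_T. \tag{13}$$

Take $\lambda'>\lambda$ with $\lambda'/\lambda$ rational. By superposition and random splitting, a record at rate $j\gamma$ is equivalent to $j$ records at rate $\gamma$ that are independent given the trajectory. The information added by the $j$-th of these is nonincreasing in $j$. Hence the conditional information in (12), divided by the rate, is no larger at $\lambda'$ than at $\lambda$. It follows that

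$$\mathcal D_T(\lambda')\ge(\lambda'/\lambda)\,\mathcal D_T(\lambda).$$

At rate $\lambda'$ we also have

$$I\big(x(T);N_T\big)\le I\big(x(T);x(T-1)\big)+I\big(x(T);N_T\mid x(T-1)\big)\le v_T-v_1+\lambda'r_b .$$

By (12) and (13), $E\log Z_T\ge(\lambda'/\lambda-1-o(1))v_T$ at rate $\lambda'$. This grows at least linearly, so Lemma 2 and Theorem 1 give $\lambda'>\lambda_c$.

In both Steps 2 and 3 the rates can be taken arbitrarily close to $\lambda_0$. Hence $\lambda_0\ge\lambda_c$.

*Step 4. The error below the threshold.* For $\lambda<\lambda_c$ we now know that $\int_0^\infty\nu_t\,dt<\infty$ almost surely. Let $F$ be a function of the trajectory with $|F|\le1$. As in (2), the martingale $E[F\mid\mathcal F_t]$ has jumps $O(f_{t-}(s))$, and its predictable variation grows at rate at most $c\nu_t$. Stop it when $\int_r^t\nu$ reaches a small level. Since it is bounded, we get

$$\sup_{|F|\le1}\ \sup_{t\ge r}\ E\big(E[F\mid\mathcal F_t]-E[F\mid\mathcal F_r]\big)^2\to0\qquad(r\to\infty).$$

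By truncation, the same holds uniformly over standard Gaussian $F$, and so for the standardized coordinates of $x(t)$.

Furthermore, $E|E[x(t)\mid\mathcal F_r]|^2\le\operatorname{tr}(W_t-W_{t-r})$. For type III without unstable eigenvalues, $\|e^{At}\|$ is of order $t^j$ and $\operatorname{tr}W_t$ is of order $t^{2j+1}$, for some integer $j\ge0$. The last bound is therefore $o(\operatorname{tr}W_t)$ for fixed $r$. Letting $t\to\infty$ and then $r\to\infty$ gives

$$\operatorname{tr}W_t-\mathcal E(t)=E\big|E[x(t)\mid\mathcal F_t]\big|^2=o(\operatorname{tr}W_t).\qquad∎$$

**Remark 7.** When $A$ has unstable eigenvalues, (12) and (13) also give $\lambda_c\ge\chi/r_b$. This is an analogue of the data rate bound of Nair and Evans (2004).

## Appendix A. A sequential decoder

We prove Lemma 3. The decoder minimizes a path cost, in the tradition of Fano (1963).

*Construction.* For $z\in h\mathbb Z^n$, take the spikes $(jT+u,s)$ with $0<u\le T$ and replace them by $(u,s-Ce^{Au}z)$. Let $S_j(z)$ be the resulting list. *Accept* the lattice transition $z\to z'$ at step $j$ if $z'+\Gamma$ meets $\Phi z+S_j(z)+\Gamma$. At most $2^n|S_j(z)|$ transitions from $z$ are accepted.

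Put $a=D+\log4\kappa$. Give an accepted transition the cost $c_j(z,z')=0$, and any other transition the cost $a+|z'-\Phi z|/H$. In either case,

$$|z'-\Phi z|/H\le K+\sqrt n+c_j(z,z'). \tag{A1}$$

At time $JT$, choose a path $\hat z_0=0,\hat z_1,\dots,\hat z_J$ of least total cost. One exists by (A1).

*False paths.* Let $\mathcal H_j$ contain the trajectory, the spikes and any randomization up to time $jT$. Call $z$ *far* at step $j$ if $|\Phi(x(jT)-z)|>RH$, and *near* otherwise. By Remark 1 and (L2), every far $z$ satisfies

$$\sum_{z'}E\big[e^{-c_j(z,z')}\mid\mathcal H_j\big]\le\tfrac14e^{-D}+\kappa e^{-a}=\tfrac12e^{-D}. \tag{A2}$$

*The true path.* Define $z_j$ by $x(jT)\in z_j+\Gamma$, and let $\xi_j$ be the copy of $\xi$ belonging to block $j$. The cost $c_j^*=c_j(z_j,z_{j+1})$ is at most $a+\xi_j$. By (L1), its conditional mean is at most $D/2+\log(3/2)\le0.91D$. Since $Ee^{\xi_j}\le3/2$, the exponential Chebyshev inequality shows that a sum of $l$ consecutive true costs exceeds $0.95Dl$ with probability at most $e^{-cl}$.

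*Comparison.* Let $j=J-l$ be the last step at which the chosen path is near. Step $0$ is near, so $j$ exists. If $l\ge1$, compare the chosen path with $\hat z_0,\dots,\hat z_j,z_{j+1},\dots,z_J$. Optimality gives

$$\sum_{i=j}^{J-1}c_i(\hat z_i,\hat z_{i+1})\le a+R+\xi_j+\sum_{i=j+1}^{J-1}c_i^*. \tag{A3}$$

For fixed $l$, the right side exceeds $a+R+Dl$ with probability at most $c'e^{-cl}$.

By (A1), the exponential of minus the left side is at most

$$e^{K+\sqrt n+R}\sum e^{-|z'_{j+1}-\Phi x(jT)|/H}\prod_{i=j+1}^{J-1}e^{-c_i(z_i',z_{i+1}')},$$

where the sum runs over the paths $z'_{j+1},\dots,z'_J$ that are far at steps $j+1,\dots,J-1$. For fixed $l$, successive conditioning and (A2) bound the mean of this sum by $\kappa(e^{-D}/2)^{l-1}$.

By Markov's inequality, the probability that the last near step is $J-l$ and the left side of (A3) is at most $a+R+Dl$ is $O(2^{-l})$. Thus $l$ has an exponential tail, uniformly in $J$.

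*The error.* Propagate the error from step $j$, using (A1) and (A3). This gives

$$|\Phi(\hat z_J-x(JT))|\le cH\Big(1+l+\sum_{i=J-l}^{J-1}\xi_i\Big)\max_{0\le i\le l}\|\Phi^i\|.$$

For $(J+1)T\le t<(J+2)T$, use the estimate $e^{A(t-JT)}\hat z_J$. For $t<T$, use zero. The additional prediction error is Gaussian with covariance at most $W_{2T}$.

This proves tightness. If $\|\Phi^i\|$ grows at most polynomially, summing over $l$ with the Cauchy–Schwarz inequality bounds all moments. If $e^{At}$ is bounded and $h=\sqrt T$, the same sum gives $\mathcal E(t)\le cT$, with the stated dependence of $c$.

*Distant initial states.* By (5), the variables $Z_T^z-1$ are bounded in $L^2(P_{\rm bg})$. By (5) and Lemma 1(i), their inner product with each fixed $Z_T^{z'}-1$ tends to zero as $|z|\to\infty$. They lie in the closed span of these fixed variables, so they converge weakly to zero. Hence $E_z|S|\to E_{\rm bg}|S|$. ∎

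## Appendix B. A test for planar motion

**Lemma 5.** *Let $e^{At}$ be bounded and $n_0=m_0=2$.*

(i) *For every $\lambda>0$, some list satisfies (L1) and (L2).*

(ii) *If $m=2$ and $\epsilon>0$, then for all small $\lambda$ there is such a list with*

$$T=\exp\big((1+\epsilon)4\pi b\sqrt{\det\Sigma_y}/\lambda\big),\qquad h=\sqrt T,$$

*and with $H/h,D,K,R$ independent of $\lambda$.*

**Proof.** We use a multilinear statistic of slowly growing order, an idea of Berger and Lacoin (2017). In both cases $T\to\infty$, with $\lambda$ fixed in (i). Fix a small $\delta>0$ and put

$$\tau=T^\delta,\qquad q=\lceil(\log\log T)^2\rceil,\qquad\lambda_1=(1-\delta)\lambda .$$

Then $(c\log T)^{cq}=T^{o(1)}$. Divide time into bins of length $\tau$.

*Reduction to the plane.* The neutral component of the state is

$$e^{At}\Big(\Pi_0x(0)+\int_0^te^{-Au}\Pi_0B\,dw\Big).$$

On $X_0$, the map $e^{At}$ is the identity or a uniform rotation. The integral therefore has independent increments, with covariance $u\Sigma_0+O(1)$ over any interval of length $u$. The matrix $\Sigma_0$ is invariant under $e^{At}$, and is positive definite by (1). Writing $C_0$ for the restriction of $C$ to $X_0$, we get $\Sigma_y=C_0\Sigma_0C_0^T$. Let $\mu(t)$ be $\Sigma_0^{-1/2}$ times the integral.

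Retain the spikes within a large fixed distance of $CX_0$; if $m=2$, all are retained. Project them onto $CX_0$ and apply $\Sigma_0^{-1/2}e^{-At}C_0^{-1}$. The spontaneous spikes become a planar Poisson process of constant intensity $\beta$, proportional to $\lambda$. If $m=2$, then $\beta=\lambda b\sqrt{\det\Sigma_y}$.

For any initial state, with probability tending to one, each bin contains at most $2\lambda\tau$ evoked spikes. We work on this event. For initial states in $\Gamma$, the following also hold on $[\tau,T]$ with probability tending uniformly to one.

(a) Each retained evoked point lies within $\log T$ of $\Sigma_0^{-1/2}\Pi_0x(0)+\mu(t)$, and $\mu$ varies by at most $\sqrt\tau\log T$ in each bin.

(b) Each full bin contains at least $\lambda_1\tau$ retained evoked points.

The stable part of the initial state is negligible after time $\tau$, so (a) follows from Gaussian tail bounds. For (b), the $L^2$ norm of the stable component over a bin has mean $O(\sqrt\tau)$, and is a Lipschitz function of the driving white noise with constant $O(1)$. By Gaussian concentration it is $O(\sqrt\tau)$ in every bin. A large retention distance thus makes the conditional mean count at least $(1-\delta/2)\lambda\tau$ in every bin. Poisson tail bounds give (b).

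*The statistic.* Let $p_u(s)=(2\pi u)^{-1}e^{-|s|^2/2u}$, so that $p_u^2=p_{u/2}/(4\pi u)$. The *lag* between two points is the difference of the left endpoints of their bins. Call a lag $u$ *admissible* if $\tau^2\le u\le T/\tau$. Then

$$\ell=\sum_{u\text{ admissible}}\frac{\tau}{4\pi u}=\frac{(1-3\delta)\log T}{4\pi}+O(1).$$

If $\delta$ is small enough, then in both cases we eventually have

$$\lambda_1^2\ell/\beta\ge1+\delta. \tag{B1}$$

Let $V$ be the union of the bins contained in $[\tau,T/2]$, times the disc $|s|\le K_1\sqrt T$. For points $\zeta_i=(t_i,s_i)$ with successive lags $u_i$, define

$$F(\zeta_1,\dots,\zeta_q)=1_V(\zeta_1)\prod_{i=2}^q1\{u_i\text{ admissible}\}\,p_{u_i}(s_i-s_{i-1}).$$

With $N$ now denoting the transformed spikes, put

$$Y=\int F\prod_{i=1}^q\big(N(d\zeta_i)-\beta\,d\zeta_i\big),\qquad y_*=\tfrac16\lambda_1^q\ell^{q-1}T=T^{1+o(1)}.$$

The test is $Y\ge y_*$. Expand $Y=\sum_JY_J$ over subsets $J\subset\{1,\dots,q\}$. The variables in $J$ are summed over evoked points, and the others are integrated against the compensated spontaneous process.

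*The purely spontaneous term.* The term $Y_\emptyset$ has mean zero and variance $\beta^q|V|\ell^{q-1}$. By (B1),

$$\operatorname{Var}Y_\emptyset/y_*^2\le cK_1^2\,\ell\,(1+\delta)^{-q}\to0.$$

*The mixed terms.* Let $J$ be nonempty and proper, and condition on the evoked points. Split $Y_J$ according to which window, of length about $2qT/\tau$, contains $t_1$. There are $O(\tau)$ pieces. They are centered, and nonadjacent pieces are independent.

Fix the evoked points of one tuple and drop the restrictions on $\zeta_1$. The $L^2$ norm in the remaining variables then factors over the runs of consecutive spontaneous variables. A run of length $j$ at either end contributes at most $\ell^{j/2}$. A run of length $j\ge0$ between evoked points at lag $u$ has squared norm at most

$$\tau^j\sum_{u_0+\dots+u_j=u}\ \prod_{i=0}^j\frac1{4\pi u_i}\ \cdot\ \sup_sp_{u/2}(s)\ \le\ \frac{(j+1)^2\ell^j}{u^2}.$$

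Here the $u_i$ are admissible, and we used that one of them is at least $u/(j+1)$.

The sum of $1/u$ over the choices of the next evoked point is $O(\lambda\log T)$. Within one piece, the first evoked point has $O(\lambda qT/\tau)$ choices. By Minkowski's inequality, each piece has $L^2$ norm at most $T^{1+o(1)}/\tau$. The sum of all the mixed terms therefore has norm at most $T^{1+o(1)}\tau^{-1/2}=o(y_*)$. This bound holds for every initial state.

*The purely evoked term, for a start in $\Gamma$.* If $K_1$ is large, then outside an event of small probability all retained evoked points in $[\tau,T]$ satisfy $|s|\le K_1\sqrt T$.

We have $p_u\le1/u$ and $|\nabla p_u|\le u^{-3/2}$. By (a), replacing $s_i-s_{i-1}$ by the increment $\Delta_i\mu$ between the bin endpoints changes a factor by $O(u_i^{-1}\tau^{-1/2}\log T)$. With (b), this gives

$$Y_{\{1,\dots,q\}}\ge\lambda_1^q\,\Xi-T^{1+o(1)}\tau^{-1/2},\qquad\Xi=\tau^q\sum\prod_{i=2}^qp_{u_i}(\Delta_i\mu),$$

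where the sum is over the sequences of bins allowed by $F$.

The increments of $\mu$ are independent, and $Ep_u(\Delta\mu)=(1+O(1/u))/(4\pi u)$. Hence $E\Xi=(1+o(1))\ell^{q-1}T/2$. Split $\Xi$ into windows as before. Each piece is at most $T^{1+o(1)}/\tau$ and nonadjacent pieces are independent, so $\operatorname{Var}\Xi\le T^{2+o(1)}/\tau$. Outside the exceptional events, the purely evoked term is therefore at least $(3-o(1))y_*$.

*The purely evoked term, for a start with $|\Phi z|>RH$.* Outside an event of small probability, all evoked spikes in $(0,T]$ lie within a fixed multiple of $\sqrt T$ of $Ce^{At}z$. Such a spike can be mapped into $V$ only when $|Ce^{At}z|\le K_2\sqrt T$, for a constant $K_2$ independent of $R$. We bound the measure of these times.

Since $e^{At}$ is bounded, $|e^{At}z|\ge cRH$ on $[0,T]$. There are three cases, according to the norm of the stable part of $e^{At}z$.

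- When this norm is at most one, the inequality $|Ce^{At}z|\le K_2\sqrt T$ fails for large $R$, because $C_0$ is injective.
- The norm lies between $1$ and $T$ only within an interval of length $O(\log T)$.
- On a unit interval that begins with norm above $T$, Lemma 1(i) bounds the relevant time by $cT^{-1/(2n)}$.

So, outside an event of small probability, $V$ contains at most $T^{1-1/(3n)}$ evoked points. Each contributes at most $T^{o(1)}$, and the purely evoked term is $o(y_*)$.

*Choice of constants.* Take $h=\sqrt T$, $D=1$, and $H$ a sufficiently large fixed multiple of $h$. Then $\kappa$ is fixed. Let $S$ be the full list of radius $K$ if $Y\ge y_*$, and the empty list otherwise.

First choose $K$ so that $\frac32e^{-K}$, which bounds $P(\xi>K)$, is less than half the right side of (L1). The size of the full list is now fixed. Then choose $K_1$, $K_2$ and $R$, in that order, so that the exceptional probabilities above are small enough for (L1) and (L2). Both conditions then hold for large $T$. ∎
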